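# The inertial Tseng method on Hadamard manifolds: a counterexample, and a short convergence proof for constant curvature or a small step parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 3.1 of [1] asserts that an inertial forward-backward-forward method converges to a common solution of variational inclusions and a fixed point problem, on every Hadamard manifold and for every step parameter $\mu\in(0,1)$. We show that this is false: for each $\mu\in(0,1)$ there is a counterexample on a product of two hyperbolic planes. We then give a short proof of a corrected theorem for the same algorithm, assumed well defined. It converges for every $\mu\in(0,1)$ if the curvature is constant. On an arbitrary finite-dimensional Hadamard manifold, it converges if $\mu$ is below a threshold depending on the data, or if the iterates visit a sufficiently small fixed ball about the predicted limit infinitely often.

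## 1. Introduction

Let $H$ be a real Hilbert space, $\Psi:H\to H$ a monotone Lipschitz operator and $\varphi:H\to2^H$ a maximal monotone operator. The variational inclusion problem asks for a point $p$ with
$$0\in(\Psi+\varphi)(p).$$
The forward-backward iteration can diverge for this problem, for example when $\Psi$ is a quarter turn of the plane. Tseng [2] added a correction, which gives the step
$$w=(I+\beta\varphi)^{-1}(v-\beta\Psi v),\qquad y=w+\beta(\Psi v-\Psi w).$$
Gibali and Thong [3] studied this step with self-adaptive $\beta$, and Khammahawong et al. [4] formulated it on Hadamard manifolds.

The paper [1] combines several such steps with inertia, a nonexpansive mapping $U$ and a contraction $h$. Its Theorem 3.1 states that the iterates converge to $a=P_\Omega h(a)$, where $\Omega$ is the common solution set.

**That theorem cannot be proved at its stated strength, because it is false** (Theorem 4.1 below). The proof in [1] passes from its (3.16) to its (3.17) by its Lemma 2.1, which reads
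$$\|\exp_u^{-1}w-\Gamma_{u,v}\exp_v^{-1}w\|\le d(u,v).$$
This says that the gradient of $\frac12d^2(\cdot,w)$ is $1$-Lipschitz. It already fails in the hyperbolic plane, where the Hessian has the eigenvalue $r\coth r>1$ at distance $r>0$ from $w$. Kristály et al. [5] discuss other Euclidean properties that have been wrongly carried over to Hadamard manifolds.

Our Theorem 3.1 recovers the whole assertion of [1] in constant curvature. On every other Hadamard manifold, it recovers the assertion for sufficiently small $\mu$. The proof has three parts: a lemma saying when a Tseng step moves closer to a solution, one compactness argument, and a bound on the iterates. It needs no planar comparison configurations, neither of the two sequence lemmas used in [1], and no case distinction on the monotonicity of $d(x_k,a)$.

Several ideas come from earlier work.

- Viewing Tseng's step as a proximal step with a relative error is due to Solodov and Svaiter [6]. Louzeiro et al. [7] treat fixed relative errors for convex minimization in constant curvature and on surfaces, using a projection in place of Tseng's correction.
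- Bonnabel [8] controls steps through the Hessian of the squared distance. Martínez-Rubio et al. [9] keep extragradient iterates bounded by curvature-dependent steps.
- Examining only the indices at which the distance fails to drop goes back to Maingé [10] and to Saejung and Yotkaew [11]. Obtaining a uniform decrease from compactness is in the spirit of Yamada and Ogura [12].

The closest short convergence proof we know is that of Khatibzadeh and Mohebbi [13, Theorem 2.3], for Halpern iterations in Hadamard spaces. It uses a sequence lemma and assumes that the steps are strongly quasi-nonexpansive, which is the property that can fail here. We use none of these convergence results.

## 2. Preliminaries

Throughout, $\mathbb M$ is a finite-dimensional Hadamard manifold and $\mathcal K\subset\mathbb M$ is nonempty, closed and convex. We write $\log_x=\exp_x^{-1}$, and $\Gamma_{y,x}$ for parallel transport along the geodesic from $x$ to $y$. The maps $\exp$, $\log$ and $\Gamma$ are jointly continuous in their arguments, and closed bounded sets are compact. We use the following textbook facts [14, 15].

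**Proposition 2.1.**

(i) For all $x,y,z\in\mathbb M$,
$$\|\log_xy-\log_xz\|\le d(y,z).\tag{2.1}$$

(ii) The function $d(\cdot,a)$ is convex. The function $\frac12d^2(\cdot,a)$ is smooth and strictly convex. Its gradient at $x$ is $-\log_xa$, and its Hessian at $a$ is the identity.

(iii) The nearest-point projection $P_S$ onto a nonempty closed convex set $S$ is nonexpansive. A point $p\in S$ equals $P_Sx$ if and only if $\langle\log_px,\log_pq\rangle\le0$ for all $q\in S$.

**Definition 2.1.** A multivalued vector field $\varphi$ on $\mathcal K$, possibly with empty values, is *monotone* if
$$\langle\xi,\log_pq\rangle+\langle\xi',\log_qp\rangle\le0\qquad\text{for all }\xi\in\varphi(p),\ \xi'\in\varphi(q).$$
It is *maximal monotone* if, in addition, it has no proper monotone extension on $\mathcal K$. A single-valued field $\Psi$ is *$L$-Lipschitz* if $\|\Gamma_{p,q}\Psi(q)-\Psi(p)\|\le L\,d(p,q)$ for all $p,q\in\mathcal K$.

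The monotonicity inequality passes to limits, so a maximal monotone field has a closed graph. Its sum with a continuous field therefore has a closed graph too.

## 3. Main result

The assumptions and the algorithm are those of [1].

### 3.1. Assumption

- **(A1)** For $j=1,\dots,N$, the field $\Psi_j$ is monotone and $L$-Lipschitz on $\mathcal K$, and $\varphi_j$ is maximal monotone.
- **(A2)** $U:\mathcal K\to\mathcal K$ is nonexpansive with fixed point set $F(U)$, and $\Omega:=F(U)\cap\bigcap_j(\Psi_j+\varphi_j)^{-1}(0)$ is nonempty.
- **(A3)** $h:\mathcal K\to\mathcal K$ is a contraction with constant $\kappa\in(0,1)$.

### 3.2. Assumption

- **(B1)** $\alpha_k\in(0,1)$ and $0<\liminf\alpha_k\le\limsup\alpha_k<1$.
- **(B2)** $\eta_k\ge0$ and $\sum\eta_k<\infty$.
- **(B3)** $\delta_k\in(0,1)$, $\delta_k\to0$ and $\sum\delta_k=\infty$.
- **(B4)** $\epsilon_k>0$ and $\epsilon_k/\delta_k\to0$.

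### 3.3. Algorithm

Fix $\beta_1>0$, $\mu,\theta\in(0,1)$ and starting points $x_0,x_1$. For $k\ge1$, take $\theta_k\in[0,\theta]$ with $\theta_kd(x_k,x_{k-1})\le\epsilon_k$.

**Step 1.** Put $v_k=\exp_{x_k}(-\theta_k\log_{x_k}x_{k-1})$, so that $d(v_k,x_k)\le\epsilon_k$. For each $j$, let $w=w_k^j$ solve
$$\beta^{-1}\log_wv-\Gamma_{w,v}\Psi_j(v)\in\varphi_j(w)\tag{3.1}$$
with $v=v_k$ and $\beta=\beta_k$.

**Step 2.** Put $e_k^j=\beta_k\big(\Gamma_{w_k^j,v_k}\Psi_j(v_k)-\Psi_j(w_k^j)\big)$ and $y_k^j=\exp_{w_k^j}e_k^j$.

**Step 3.** Let $y_k$ be one of the points $y_k^j$ farthest from $v_k$.

**Step 4.** Put $u_k=\exp_{y_k}\big((1-\alpha_k)\log_{y_k}Uy_k\big)$.

**Step 5.** Put $x_{k+1}=\exp_{h(x_k)}\big((1-\delta_k)\log_{h(x_k)}u_k\big)$ and
$$\beta_{k+1}=\min\Big\{\beta_k+\eta_k,\ \min_{j:\,e_k^j\ne0}\frac{\mu\,d(v_k,w_k^j)}{\|\Gamma_{w_k^j,v_k}\Psi_j(v_k)-\Psi_j(w_k^j)\|}\Big\},$$
where an empty minimum is $+\infty$.

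**Remark 3.1.** We consider infinite runs and, as [1] does tacitly, take the algorithm to be *well defined*. This means that (3.1) is solvable for all $v\in\mathcal K$ and $\beta>0$, and that $x_k,v_k,y_k\in\mathcal K$. We verify this for the counterexample in Section 4.

Put $B=\beta_1+\sum\eta_k$. By induction, $\min\{\beta_1,\mu/L\}\le\beta_k\le B$. The sequence $\beta_k+\sum_{i\ge k}\eta_i$ is nonincreasing, so $\beta_k$ has a positive limit. Step 5 now gives
$$\|e_k^j\|\le\mu\frac{\beta_k}{\beta_{k+1}}\,d(v_k,w_k^j),\qquad\frac{\beta_k}{\beta_{k+1}}\to1.\tag{3.2}$$

With $e=\beta(\Gamma_{w,v}\Psi_j(v)-\Psi_j(w))$, the inclusion (3.1) becomes
$$\beta^{-1}(\log_wv-e)\in(\Psi_j+\varphi_j)(w).\tag{3.3}$$
For $\sigma\in(0,1)$, call a triple $(v,w,e)$ with $e\in T_w\mathbb M$ a *$\sigma$-step for $a$* if
$$\|e\|\le\sigma\,d(v,w)\qquad\text{and}\qquad\langle\log_wv-e,\log_wa\rangle\le0.$$
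By monotonicity, (3.3) implies the second condition for every $a\in\Omega$. So if $\sigma>\mu$ and $k$ is large, each $(v_k,w_k^j,e_k^j)$ is a $\sigma$-step for every $a\in\Omega$.

Call a pair $(\sigma,R)\in(0,1)\times(0,\infty)$ *admissible at $a$* if every $\sigma$-step for $a$ with $d(v,a)\le R$ and $w\ne v$ satisfies
$$d(\exp_we,a)<d(v,a).$$
A $\sigma$-step with $w=v$ has $e=0$ and $\exp_we=v$.

**Lemma 3.1.** *Let $a\in\mathbb M$.*

*(i) Every $\sigma$-step for $a$ satisfies $d(v,w)\le d(v,a)/\sqrt{1-\sigma^2}$.*

*(ii) If either of $\sigma,R$ is fixed, then $(\sigma,R)$ is admissible at $a$ once the other is small enough.*

*(iii) If $\mathbb M$ has constant curvature, every pair is admissible at $a$.*

### 3.4. Proof

Put $\xi=\log_wv$, $b=\log_wa$ and $y=\exp_we$. Since $\langle\xi,b\rangle\le\langle e,b\rangle$, inequality (2.1) gives
$$d^2(v,a)\ge\|\xi\|^2-2\langle e,b\rangle+\|b\|^2\ge\|\xi\|^2-\|e\|^2.\tag{3.4}$$
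This proves (i).

Suppose $d(v,a)\le R$. By (i), the geodesic from $w$ to $y$ lies in the closed ball of radius $3R/\sqrt{1-\sigma^2}$ about $a$. Let $\zeta$ be the maximum operator norm of the Hessian of $\frac12d^2(\cdot,a)$ on this ball. Taylor's formula and (3.4) give
$$d^2(y,a)\le\|b\|^2-2\langle e,b\rangle+\zeta\|e\|^2\le d^2(v,a)-(1-\zeta\sigma^2)\|\xi\|^2.$$
So the pair is admissible if $\zeta\sigma^2<1$. For fixed $R$, $\zeta$ stays bounded as $\sigma\to0$. For fixed $\sigma$, $\zeta\to1$ as $R\to0$. This proves (ii). It also proves (iii) in curvature zero, where $\zeta=1$.

In constant negative curvature, rescale so that the curvature is $-1$. Let $w\ne v$, so that $\|e\|<\|\xi\|$. Put $r=\|b\|$. The case $r=0$ is immediate. For $r>0$ and $z\in T_w\mathbb M$, the hyperbolic law of cosines reads
$$\cosh d(\exp_wz,a)=G\big(\|z\|,\langle z,b\rangle/r\big),\qquad G(s,c)=\cosh r\cosh s-c\sinh r\,\frac{\sinh s}{s},$$
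with $G$ extended continuously to $s=0$. The function $G$ decreases in $c$. For $s>|c|$,
$$\partial_sG=\cosh r\sinh s-\frac cs\sinh r\Big(\cosh s-\frac{\sinh s}{s}\Big)>0,$$
because the bracket lies between $0$ and $\cosh s-1<\sinh s$. Take $c=\langle e,b\rangle/r$, so that $|c|\le\|e\|$. Then
$$\cosh d(y,a)=G(\|e\|,c)<G(\|\xi\|,c)\le G\big(\|\xi\|,\langle\xi,b\rangle/r\big)=\cosh d(v,a).\qquad\square$$

**Lemma 3.2.** *The set $\Omega$ is closed and convex. Hence the contraction $P_\Omega h$ has a unique fixed point.*

### 3.5. Proof

Closedness follows from the closed graphs and the continuity of $U$. Let $v$ lie on the geodesic between $p,q\in\Omega$. By uniqueness of geodesics, $v$ is the only point $z$ with $d(z,p)\le d(v,p)$ and $d(z,q)\le d(v,q)$. Hence $Uv=v$.

Fix $j$ and solve (3.1) with $\beta$ small. The triple $(v,w,e)$ is a $\beta L$-step for both $p$ and $q$. If $w\ne v$, Lemma 3.1(ii) makes $\exp_we$ strictly closer than $v$ to both points, which is impossible. So $w=v$ and $e=0$, and (3.3) gives $0\in(\Psi_j+\varphi_j)(v)$. $\square$

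From now on, $a=P_\Omega h(a)$ and $r_k=d(x_k,a)$. Since $Ua=a$, convexity gives $d(u_k,a)\le d(y_k,a)$ for every $k$.

**Lemma 3.3.** *If $(\sigma,R)$ is admissible at $a$, $\mu<\sigma$ and $\liminf r_k<R$, then $x_k\to a$.*

### 3.6. Proof

Fix $\rho$ with $\liminf r_k<\rho<R$, and let $\tau\in(0,\rho)$. It suffices to find $n\in\mathbb N$ such that
$$k\ge n,\quad r_k\le\rho\qquad\Longrightarrow\qquad r_{k+1}\le\max\{\tau,\ r_k-\delta_k/n\}.\tag{3.5}$$
Indeed, some $k\ge n$ has $r_k\le\rho$, and (3.5) then applies at all later indices. Since $\sum\delta_k=\infty$, the sequence $r_k$ enters $[0,\tau]$ and stays there. As $\tau$ is arbitrary, $r_k\to0$.

Suppose there is no such $n$. Then along some sequence of indices $k\to\infty$,
$$r_k\le\rho,\qquad r_{k+1}>\tau,\qquad r_k\le r_{k+1}+o(\delta_k).$$
We work only with these indices. For large $k$ we have $d(v_k,a)\le\rho+\epsilon_k\le R$, so admissibility and (B4) give
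$$d(u_k,a)\le d(y_k,a)\le d(v_k,a)\le r_k+\epsilon_k\le r_{k+1}+o(\delta_k).\tag{3.6}$$

By Lemma 3.1(i) and compactness, we may pass to a subsequence on which Step 3 always selects the same index and
$$x_k\to p,\quad w_k^j\to w^j,\quad e_k^j\to e^j,\quad y_k\to y,\quad u_k\to u,\quad\alpha_k\to\alpha\in(0,1).$$
Then $v_k\to p$ and $x_{k+1}\to u$, so (3.6) yields
$$d(u,a)=d(y,a)=d(p,a)\ge\tau.\tag{3.7}$$

*We show that $p\in\Omega$.* Each $(p,w^j,e^j)$ is a $\sigma$-step for $a$. Applied to the selected index, admissibility and (3.7) force $y=p$. Since $y_k$ was farthest from $v_k$, it follows that $\exp_{w^j}e^j=p$ for every $j$. Thus
$$d(p,w^j)=\|e^j\|\le\sigma\,d(p,w^j),$$
so $w^j=p$ and $e^j=0$. Passing to the limit in (3.3) gives $0\in(\Psi_j+\varphi_j)(p)$.

Moreover, $u=\exp_p((1-\alpha)\log_pUp)$ and $d(Up,a)\le d(p,a)=d(u,a)$. Strict convexity gives $Up=p=u$.

*We show that $p=a$.* At the point $z=x_{k+1}$ we have $\log_zu_k=-\frac{\delta_k}{1-\delta_k}\log_zh(x_k)$. By (2.1) and (3.6),
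$$\frac{2\delta_k}{1-\delta_k}\langle\log_zh(x_k),\log_za\rangle\le d^2(u_k,a)-r_{k+1}^2\le o(\delta_k).$$
Dividing by $\delta_k$ and passing to the limit gives $\langle\log_ph(p),\log_pa\rangle\le0$.

Let $S\subset\Omega$ be the geodesic segment from $a$ to $p$. The last inequality says that $p=P_Sh(p)$. Also $a=P_Sh(a)$, because $a$ is nearest to $h(a)$ in all of $\Omega$. The contraction $P_Sh$ has only one fixed point, so $p=a$. This contradicts (3.7). $\square$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let Algorithm 3.3 be well defined. Then $x_k\to a=P_\Omega h(a)$ in each of the following cases.*

*(i) $\mathbb M$ has constant curvature, and $\mu\in(0,1)$ is arbitrary.*

*(ii) $\mathbb M$ is arbitrary and $\mu<\mu_*$. Here $\mu_*>0$ depends on the problem, the initial data and the sequences in Assumption 3.2.*

*(iii) $\mathbb M$ and $\mu\in(0,1)$ are arbitrary, and $\liminf d(x_k,a)<R_*$. Here $R_*>0$ depends only on $\mathbb M$, $a$ and $\mu$.*

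### 3.7. Proof

Case (iii) follows from Lemmas 3.1(ii) and 3.3, with $\sigma=(1+\mu)/2$.

For the other cases we bound the iterates. Put
$$E=\sup_k\frac{\epsilon_k}{\delta_k},\qquad m_k=\max\Big\{r_k,\ \frac{d(h(a),a)+E}{1-\kappa}\Big\}.$$
Then $d(h(x_k),a)\le m_k-E$ and $d(v_k,a)\le m_k+E\delta_k\le2m_k$. Convexity gives
$$r_{k+1}\le\delta_k(m_k-E)+(1-\delta_k)\,d(y_k,a),$$
and therefore
$$m_{k+1}\le m_k+\max\{0,\ d(y_k,a)-d(v_k,a)\}.\tag{3.8}$$

(i) Take $\sigma\in(\mu,1)$. By Lemma 3.1(iii), the last term of (3.8) vanishes for all large $k$. So $r_k$ is bounded, and Lemma 3.3 applies with $R$ large.

(ii) We first bound the growth in an arbitrary step, dropping the indices $j,k$. Apply the monotonicity of $\varphi$ to (3.1) and to $-\Psi(a)\in\varphi(a)$. Together with (2.1), this gives
$$d(w,a)\big(d(w,a)-d(v,a)\big)\le\langle\log_wv,\log_wa\rangle\le\beta\big(\|\Psi(v)\|+\|\Psi(a)\|\big)d(w,a).$$
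By the Lipschitz condition,
$$d(w,a)\le d(v,a)+\beta\big(2\|\Psi(a)\|+L\,d(v,a)\big),\qquad\|e\|\le\beta L\big(d(v,a)+d(w,a)\big).$$
Now $\beta_k\le B$, $d(v_k,a)\le2m_k$ and $m_k\ge E>0$. Hence $d(y_k,a)\le d(v_k,a)+C\beta_km_k$ for a constant $C$ independent of $k$ and $\mu$. By (3.8),
$$m_{k+1}\le(1+C\beta_k)m_k.\tag{3.9}$$

Let $J=\{k:\beta_{k+1}<\beta_k/2\}$. Whatever $\mu$ is,
$$\sum_{k\in J}\beta_k\le2\sum_{k\ge1}(\beta_k+\eta_k-\beta_{k+1})\le2B.$$
Put $R=2m_1\mathrm e^{2BC}$, choose $\sigma$ with $(\sigma,R)$ admissible at $a$, and set $\mu_*=\sigma/2$. For $\mu<\mu_*$, we show by induction that
$$m_k\le m_1\prod_{i\in J,\ i<k}(1+C\beta_i)\le R/2.$$
If $k\in J$, the induction step is (3.9). If $k\notin J$, the triples at index $k$ are $\sigma$-steps by (3.2), and $d(v_k,a)\le2m_k\le R$. Then (3.8) gives $m_{k+1}\le m_k$.

Thus $r_k\le R/2$ for all $k$, and Lemma 3.3 applies. $\square$

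**Corollary 3.1.** *Take $U$ to be the identity, so that Step 4 disappears. Under the hypotheses of Theorem 3.1, in each of its three cases, the iterates converge to a common zero of the fields $\Psi_j+\varphi_j$.*

## 4. Counterexample

The next result refutes [1, Theorem 3.1]. It also shows that the threshold in our Theorem 3.1(ii) cannot depend on the manifold alone.

**Theorem 4.1.** *Let $\mathcal K=\mathbb M=\mathbb H^2\times\mathbb H^2$, $N=1$ and $\mu\in(0,1)$. There are data satisfying Assumptions 3.1 and 3.2 such that Algorithm 3.3 is well defined, $\Omega$ is a single point, and $d(x_k,\Omega)>1$ for all $k$. This holds for every permitted choice of the $\theta_k$.*

The idea is to let $\Psi$ act almost as a rotation on a flat plane, so that the forward step moves outward. Tseng's correction should undo this. We tilt the correction out of the plane, and negative curvature then keeps its projection onto the plane shorter than $2$, however long the correction is.

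Give $\mathbb H^2$ the Fermi coordinates in which its metric is $\cosh^2t\,ds^2+dt^2$. Write the points of $\mathbb M$ as $(s,t)$, where $s=s_1+\mathrm is_2$ and $t=t_1+\mathrm it_2$. For any complex number, the subscripts $m=1,2$ denote its real and imaginary parts.

The Christoffel symbols of the $m$-th factor vanish where $t_m=0$. So $\Pi=\{t=0\}$ is a totally geodesic Euclidean plane, which we identify with $\mathbb C$. Along $\Pi$ the coordinate frame is orthonormal and parallel. We write tangent vectors of $\mathbb M$ at points of $\Pi$ as pairs in $\mathbb C^2$, with the $s$-component first. For $w,z\in\Pi$, we have $\log_wz=(z-w,0)$, and $\Gamma_{w,z}$ is the identity.

Put $\lambda=\mu^2/16+\mathrm i\mu/2$. Then
$$\operatorname{Re}\lambda>0,\qquad\sqrt2\,|\lambda|<\mu,\qquad|1-\lambda|>1.$$
Fix $\ell>4$ with $|1-\lambda|(\ell-4)\ge\ell$.

**Lemma 4.1.** *There is a smooth, monotone, Lipschitz field $\Psi$ on $\mathbb M$ with $\Psi(z)=(\lambda z,\lambda z)$ for all $z\in\Pi$ with $|z|\le\ell+3$.*

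### 4.1. Proof of Lemma 4.1

Let $r=d(\cdot,0)$ and $Q=\{r\le\ell+3\}$. Choose a smooth, compactly supported field $V$ that equals $\sum_m(\lambda s)_m(\partial_{s_m}+\partial_{t_m})$ near $Q$. We make it monotone by adding a large convex gradient, as in the classical Finsler–Debreu lemma on quadratic forms. Put
$$g=\ln\cosh t_1+\ln\cosh t_2+\chi(r),$$
where the smooth function $\chi$ vanishes on $[0,\ell+3]$ and has $\chi'(r)=\mathrm e^{-1/(r-\ell-3)}$ for $r>\ell+3$.

On $\mathbb H^2$, the Hessian of $\ln\cosh t$ has the eigenvalue $\cosh^{-2}t$ along $\partial_t$ and the eigenvalue $\tanh^2t$ along $\partial_s$.

The curvature of $\mathbb M$ lies in $[-1,0]$. By the Hessian comparison theorem [14], the eigenvalues of $\operatorname{Hess}r$ orthogonal to $\operatorname{grad}r$ lie in $[1/r,\coth r]$. So $\operatorname{Hess}\chi(r)=\chi''dr^2+\chi'\operatorname{Hess}r$ is bounded, vanishes on $Q$, and is positive definite outside $Q$.

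Thus $\operatorname{Hess}g$ is bounded and positive semidefinite. Suppose that a unit vector $X$ has $\operatorname{Hess}g(X,X)=0$. Then $X$ is based in $Q$, and $X=X_1\partial_{s_1}+X_2\partial_{s_2}$ with $X_m=0$ unless $t_m=0$. All coordinate fields have zero covariant derivative in such a direction. Therefore
$$\langle\nabla_XV,X\rangle=\sum_m\big(\lambda(X_1+\mathrm iX_2)\big)_mX_m=\operatorname{Re}\lambda>0.$$

Consider the unit vectors $X$ based in $\operatorname{supp}V$ with $\langle\nabla_XV,X\rangle\le0$. They form a compact set, on which $\operatorname{Hess}g(X,X)$ is positive and hence bounded away from zero. So for a large constant $A$, the field
$$\Psi=V+A\operatorname{grad}g$$
satisfies $\langle\nabla_X\Psi,X\rangle\ge0$ for all $X$. Also $\nabla\Psi$ is bounded. Integration along geodesics shows that $\Psi$ is monotone and Lipschitz. Finally, $\operatorname{grad}g=0$ on $\Pi\cap Q$, so $\Psi$ has the required values there. $\square$

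### 4.2. Proof of Theorem 4.1

*The data.* Take $\Psi$ from Lemma 4.1. Let $D=\{z\in\Pi:|z|\le\ell\}$, and let $\varphi$ be its normal cone:
$$\varphi(p)=\{\xi\in T_p\mathbb M:\langle\xi,\log_pq\rangle\le0\text{ for all }q\in D\}\quad(p\in D),$$
with $\varphi(p)=\emptyset$ for $p\notin D$. Let $U$ be the isometry $(s,t)\mapsto(s,-t)$, and let $h\equiv0$. Choose
$$\alpha_k=\tfrac12,\quad\eta_k=0,\quad\delta_k=\frac1{k+\ell},\quad\epsilon_k=\delta_k^2,\quad\beta_1=1,\quad x_0=x_1=\ell-3\in\Pi.$$

*The hypotheses.* Conditions (A3) and (B1)–(B4) are immediate, and so is the monotonicity of $\varphi$.

For maximality, suppose that adding $\xi\in T_p\mathbb M$ to $\varphi(p)$ preserves monotonicity. Let $q=P_Dp$. For every $c>0$ we have $c\log_qp\in\varphi(q)$, so
$$\langle\xi,\log_pq\rangle+c\,d^2(p,q)\le0.$$
Hence $p=q\in D$. Testing against $0\in\varphi(q')$ for all $q'\in D$ then gives $\xi\in\varphi(p)$.

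Clearly $0\in\Omega$. Conversely, if $-\Psi(p)\in\varphi(p)$, then $p\in D$, and taking $q=0$ in the definition of $\varphi$ gives $(\operatorname{Re}\lambda)|p|^2\le0$. Thus $\Omega=\{0\}$.

For $v\in\mathbb M$, $\beta>0$ and $w\in D$, let $Z(w)\in\mathbb C$ be the first component of $\log_wv-\beta\Gamma_{w,v}\Psi(v)$. The solutions of (3.1) are exactly the fixed points of the continuous map $w\mapsto P_D(w+Z(w))$ of the disc $D$. One exists by Brouwer's theorem, so the algorithm is well defined. If $v\in\Pi$, $|v|\le\ell+3$ and $\beta=1$, this map is constant, and the unique solution is
$$w=P_D\big((1-\lambda)v\big).\tag{4.1}$$

*The iterates.* We prove by induction that
$$x_{k-1},x_k\in\Pi,\qquad\ell-3\le|x_k|\le\ell+2,\qquad\beta_k=1.\tag{4.2}$$
This holds for $k=1$. Assume it holds for $k$.

Since $\epsilon_k<1$, we have $v_k\in\Pi$ and $\ell-4\le|v_k|\le\ell+3$. By (4.1) and the choice of $\ell$, we get $|w_k|=\ell$. Also $w_k\ne v_k$, because $1-\lambda$ is not real. So the stopping test $w_k=v_k$ of [1] is never met.

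The correction is $e_k=(c,c)$ with $c=\lambda(v_k-w_k)$. Its norm is $\sqrt2\,|\lambda|\,d(v_k,w_k)<\mu\,d(v_k,w_k)$, so $\beta_{k+1}=1$.

Write $y_k=(s,t)$. The $t$-lines in each factor are unit-speed geodesics, so the midpoint of $y_k$ and $Uy_k$ is $u_k=(s,0)$.

Consider the $m$-th factor. If $c_m=0$, the components of $w_k$ and $u_k$ coincide. Otherwise the components of $w_k,u_k,y_k$ form a hyperbolic triangle with a right angle at $u_k$, an angle $\pi/4$ at $w_k$, and hypotenuse $\sqrt2\,|c_m|$. The formula for the side adjacent to an angle of a right triangle gives
$$\tanh|(u_k-w_k)_m|=\cos\frac\pi4\,\tanh\big(\sqrt2\,|c_m|\big)<\frac1{\sqrt2}<\tanh1.$$
Hence $|u_k-w_k|<2$, and so $\ell-2<|u_k|<\ell+2$.

Finally, $x_{k+1}=(1-\delta_k)u_k$ lies in $\Pi$, and
$$\ell+2>|x_{k+1}|>(1-1/\ell)(\ell-2)>\ell-3.$$
This proves (4.2). Therefore $d(x_k,\Omega)\ge\ell-3>1$ for all $k$. $\square$

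**Remark 4.1.** In this example $\beta_1=\beta_2$ and $d(y_1,0)\ge|u_1|>\ell-2>d(v_1,0)$. So the one-step estimate in [1, Lemma 3.2] is also false. The example uses $U\ne I$. We do not decide whether the special case $U=I$ converges for every $\mu\in(0,1)$ on every Hadamard manifold.

## References

[1] The source paper, on an inertial forward-backward-forward splitting method for common solutions of variational inclusions and fixed point problems on Hadamard manifolds. The copy consulted shows neither title nor authors.

[2] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000), 431–446.

[3] A. Gibali and D. V. Thong, Tseng type methods for solving inclusion problems and its applications, *Calcolo* 55 (2018), 49.

[4] K. Khammahawong, P. Kumam, P. Chaipunya and J. Martínez-Moreno, Tseng's methods for inclusion problems on Hadamard manifolds, *Optimization* 71 (2022).

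[5] A. Kristály, C. Li, G. López and A. Nicolae, What do 'convexities' imply on Hadamard manifolds?, arXiv:1408.0591.

[6] M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7 (1999), 323–345.

[7] M. S. Louzeiro, R. Serra and S. Vieira, Inexact proximal method on Hadamard manifolds, arXiv:2611.26873.

[8] S. Bonnabel, Stochastic gradient descent on Riemannian manifolds, arXiv:1111.5280.

[9] D. Martínez-Rubio, C. Roux, C. Criscitiello and S. Pokutta, Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties, arXiv:2305.16186.

[10] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* 16 (2008), 899–912.

[11] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.* 75 (2012), 742–750.

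[12] I. Yamada and N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, *Numer. Funct. Anal. Optim.* 25 (2004), 619–655.

[13] H. Khatibzadeh and V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979.

[14] T. Sakai, *Riemannian Geometry*, American Mathematical Society, 1996.

[15] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999.
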